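\documentclass[12pt,twoside,reqno]{amsart}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\usepackage{mathptmx,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\ext}{ext}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}

\begin{document}

\title[Sharp extension theorems for multifunctions]
{Sharp extension theorems for multifunctions with the Aubin property with respect to a set}
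\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent {\bf Abstract.}
We prove that the Aubin property with respect to a set is always the restriction of the ordinary Aubin property. Every closed-graph multifunction from a closed subset of a metric space into a normed space, or a length space, has an extension to the whole space that increases the exact Lipschitzian bound by a factor of at most $8$ at all points of the graph simultaneously. For convex-valued multifunctions into a Banach space the factor is $2\ee$. The same factors hold for Lipschitz multifunctions. Both are best possible, already among finite-dimensional problems with polyhedral data. As applications, we obtain a coderivative criterion with respect to arbitrary closed sets, the optimal constant in Lindenstrauss's theorem on spaces of convex sets, and a Lipschitz counterpart of Wojdys\l awski's hyperspace theorem.

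\noindent {\bf Keywords.}
Absolute Lipschitz retract; Aubin property with respect to a set; Coderivative; Hausdorff distance; Lipschitz extension.

\noindent {\bf 2020 Mathematics Subject Classification.} 49J53, 54C20, 54C60, 46B80.}

\section{Introduction}

Our aim is to determine exactly how the Aubin property with respect to a set is related to the ordinary Aubin property. Let $\cC$ be a closed subset of a metric space $X$, let $Y$ be a normed space, and let $F:\cC\tto Y$ have closed graph. If $G:X\tto Y$ agrees with $F$ on $\cC$ and has the Aubin property, then $F$ clearly has the Aubin property with respect to $\cC$. We prove the converse, with no further assumption on $X$, $\cC$ or $F$. There is a single closed-graph extension $G$ of $F$ whose exact Lipschitzian bounds satisfy
\begin{equation}\label{main}
\lip_{\cC}F(\bar x,\bar y)\le \lip G(\bar x,\bar y)\le 8\,\lip_{\cC}F(\bar x,\bar y)
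\quad\text{for all }(\bar x,\bar y)\in\gph F .
\end{equation}
If $Y$ is complete and $F$ has convex values, then $8$ can be replaced by $2\ee=5.436\ldots$. Neither constant can be lowered.

The Aubin property with respect to a set appears in \cite[Definition~9.36]{RW}. It describes stability at boundary points of the domain, where the ordinary property cannot hold. Meng, Li, Yao and Yang \cite{MLYY} characterized it by projectional coderivatives, and other relative coderivatives and criteria were introduced in \cite{MWY,QTY}. Explicit conditions were then derived by Yao and Yang \cite{YY} for affine variational inequalities and complementarity problems, and by Thinh, Qin and Yao \cite{TQY} for the normal cone mapping to a polyhedron. The last paper is our starting point. These works rebuild the classical theory relative to $\cC$, and their characterizations require $\cC$ to be convex. This raises the question of whether the relative property can be reduced to the classical one. For a convex set in a Hilbert space it suffices to compose $F$ with the metric projection. But the domain of a solution mapping is often nonconvex, and a general closed set admits no continuous retraction, even locally.

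The question also belongs to the theory of Lipschitz extensions. McShane \cite{McS} and Kirszbraun \cite{Kir} extended real functions and maps between Hilbert spaces without loss. Di~Marino, Gigli and Pratelli \cite{DGP} showed that, for real functions, the local Lipschitz constants can be preserved too. Single-valued Lipschitz maps into a Banach space need not have any Lipschitz extension \cite{Lin}, and the constants given by Whitney-type constructions depend on the dimension \cite{JLS,LS}. For multifunctions, continuous extensions were studied in \cite{AC}. The closest earlier result is Lindenstrauss's theorem \cite{Lin} that the bounded closed \emph{convex} subsets of a Banach space form an absolute Lipschitz retract; the version in \cite[Chapter~1]{BL} has constant $8$. See also Bressan and Cortesi \cite{BC} for compact convex values in $\R^m$. We show that the optimal constant in Lindenstrauss's theorem is $2\ee$, and that convexity can be dropped, in which case the optimal constant is $8$. We know of no published dimension-free theorem for arbitrary closed values or for the Aubin property.

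The two constants come from a pursuit problem. A point moves in $X$ at unit speed. A second point, which does not know the future, moves in $Y$ at speed $K$ and must lie in $F(c)$ whenever the first one is at $c\in\cC$. Convex values allow the second point to average several strategies. Thus $8$ and $2\ee$ are twice the optimal deterministic and randomized ratios, $4$ and $\ee$, for online bidding \cite{CKNY}. We borrow doubling, and averaging over a logarithmic scale, from that subject, and the use of almost nearest points from \cite{BL,Lin}. No result on online algorithms is needed in the proofs. Our contributions are the following:
\begin{itemize}
\item An explicit extension formula with factor $8$, and the pointwise estimate \eqref{main} (Theorems~\ref{thm-8} and~\ref{thm-8loc}).
\item The corresponding results with factor $2\ee$ for convex values (Theorems~\ref{thm-2e} and~\ref{thm-2eloc}).
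\item The optimality of the constants in all four theorems (Theorem~\ref{thm-sharp}).
\item A coderivative criterion with respect to arbitrary closed sets, and a description of the compact metric spaces whose hyperspaces are absolute Lipschitz retracts (Theorems~\ref{thm-crit} and~\ref{thm-hyp}).
\end{itemize}

\section{Preliminaries}

Throughout, $X$ and $Y$ are metric spaces, both metrics are denoted by $d$, and $\cC$ is a nonempty closed subset of $X$. We write $\B(y,r)$ for the closed ball of radius $r\ge0$, and we put $d_{\cC}(x):=d(x,\cC)$, $d(y,\emptyset):=\infty$ and $r^+:=\max\{r,0\}$. For $F:\cC\tto Y$ and $S\subset\cC$, we write $F(S):=\bigcup_{c\in S}F(c)$. An \emph{extension} of $F$ is a multifunction $G:X\tto Y$ with $G(c)=F(c)$ for all $c\in\cC$.

The space $Y$ is a \emph{length space} if the distance between any two points is the infimum of the lengths of the paths joining them. Convex subsets of normed spaces and connected Riemannian manifolds are examples. In a length space,
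\begin{equation}\label{length}
d\big(y,\B(w,r)\big)=\big(d(y,w)-r\big)^+\quad\text{for all }y,w\in Y,\ r\ge0 .
\end{equation}

\begin{definition}[cf.\ \cite{RW}, Definition~9.36]
Let $F:\cC\tto Y$, $U\subset X$ and $V\subset Y$. A number $\kappa\ge0$ is an \emph{Aubin constant} of $F$ on $U\times V$ if
\begin{equation}\label{aubin}
d\big(w,F(a')\big)\le\kappa\,d(a,a')\quad\text{whenever }a,a'\in\cC\cap U,\ w\in F(a)\cap V .
\end{equation}
For $(\bar x,\bar y)\in\gph F$, the \emph{exact bound} $\lip_{\cC}F(\bar x,\bar y)\in[0,\infty]$ is the infimum of the Aubin constants over all neighborhoods $U\times V$ of $(\bar x,\bar y)$. If it is finite, $F$ has the \emph{Aubin property with respect to $\cC$} around $(\bar x,\bar y)$. The reference to $\cC$ is omitted when $\cC=X$. We call $F$ \emph{$\kappa$-Lipschitz} if its values are nonempty and \eqref{aubin} holds with $U=X$ and $V=Y$.
\end{definition}

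Thus $\kappa$-Lipschitz has its usual meaning for the Hausdorff distance, with unbounded values allowed. A Lipschitz multifunction with closed values has closed graph.

\begin{remark}\label{rem-basic}
(i) If \eqref{aubin} holds and $\mu>\kappa$, then $F(a')$ contains a point $w'$ with $d(w,w')\le\mu\,d(a,a')$.

(ii) For $G:X\tto Y$, let $\bar G$ be the multifunction with graph $\cl\gph G$. An Aubin constant $\kappa$ of $G$ on an open set $U\times V$ is also one of $\bar G$, because the inequality $d(y,G(x'))\le\kappa\, d(x,x')$ passes to limits in $(x,y)$. If $G$ is Lipschitz, the case $x'=x$ shows that $\bar G(x)=\cl G(x)$.
\end{remark}

Sections~\ref{sec-8} and~\ref{sec-2e} use nothing more. Later we need the following two known results. In the first, $D^*G$ is the limiting coderivative, and
$$\|D^*G(\bar x,\bar y)\|:=\sup\big\{\|x^*\|\mid x^*\in D^*G(\bar x,\bar y)(y^*),\ \|y^*\|\le1\big\}$$
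is computed with the dual norms.

\begin{theorem}[\cite{Mor}, Theorem~4.10]\label{thm-M}
Let $G$ be a closed-graph multifunction between finite-dimensional normed spaces, and let $(\bar x,\bar y)\in\gph G$. Then $G$ has the Aubin property around $(\bar x,\bar y)$ if and only if $D^*G(\bar x,\bar y)(0)=\{0\}$. Moreover, $\lip G(\bar x,\bar y)=\|D^*G(\bar x,\bar y)\|$.
\end{theorem}

A \emph{finite metric tree} is a finite tree whose edges are segments of given positive lengths, endowed with the path metric. A tree with $n$ edges embeds isometrically in $\ell_1^n$: fix a root, and record how much of each edge is used by the path from the root to a given point.

\begin{theorem}[\cite{AP,Kirk}]\label{thm-tree}
If a metric space $Y$ contains a finite metric tree $T$ isometrically, then there is a $1$-Lipschitz map $\pi:Y\to T$ which is the identity on $T$.
\end{theorem}

\section{Extensions of multifunctions with arbitrary closed values}\label{sec-8}

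In this section $Y$ is a length space and $F:\cC\tto Y$ has closed graph. We start with a formula that depends on a number $\kappa>0$. Define $E_\kappa F:X\tto Y$ by
\begin{multline}\label{formula}
\gph E_\kappa F:=\cl\big\{(x,y)\mid \text{there is }(a,w)\in\gph F\text{ with }\\
d(y,w)+2\kappa\,d(x,a)\le6\kappa\,d_{\cC}(x)\big\}.
\end{multline}

\begin{theorem}\label{thm-8}
For every $\kappa>0$, the multifunction $E_\kappa F$ is an extension of $F$, and the following assertions hold.

{\rm (i)} If $F$ is $\kappa$-Lipschitz, then $E_\kappa F$ is $8\kappa$-Lipschitz.

{\rm (ii)} If $\lip_{\cC}F(\bar x,\bar y)<\kappa$, then $\lip E_\kappa F(\bar x,\bar y)\le8\kappa$.
\end{theorem}

\begin{proof}
Let $G$ be defined by \eqref{formula} without the closure. Then $G=F$ on $\cC$. If $(a,w)$ is associated with $(x,y)\in\gph G$ as in \eqref{formula}, then
\begin{equation}\label{near}
d(x,a)\le3d_{\cC}(x)\quad\text{and}\quad d(y,w)\le4\kappa\,d_{\cC}(x).
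\end{equation}
As $\gph F$ is closed, $E_\kappa F=\bar G$ also agrees with $F$ on $\cC$. By Remark~\ref{rem-basic}(ii), it suffices to prove the estimates for $G$.

(i) Take $(x,y)$ and $(a,w)$ as above, and let $x'\in X$. Put
$$\delta:=d(x,x'),\quad t':=d_{\cC}(x'),\quad s:=3d_{\cC}(x)-d(x,a),\quad s':=3t'-d(x',a).$$
Then $s\ge0$, $d(y,w)\le2\kappa s$ and $s-s'\le4\delta$. If $s'\ge0$, then $G(x')\supset\B(w,2\kappa s')$, and \eqref{length} gives $d(y,G(x'))\le8\kappa\delta$.

Suppose that $s'<0$. Given $\eps\in(0,1)$, choose $a'\in\cC$ with $d(x',a')\le(1+\eps)t'$, and $w'\in F(a')$ with $d(w,w')\le\kappa\,d(a,a')+\eps$. We have
$$d(a,a')\le(4+\eps)t'-s'\quad\text{and}\quad G(x')\supset\B\big(w',2\kappa(2-\eps)t'\big).$$
Hence, by \eqref{length},
\begin{align*}
d(y,G(x'))&\le\big(2\kappa s+\kappa(4+\eps)t'-\kappa s'+\eps-2\kappa(2-\eps)t'\big)^+\\
&=\kappa(2s-s')+\eps(3\kappa t'+1).
\end{align*}
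Since $2s-s'\le2(s-s')\le8\delta$, the assertion follows as $\eps\to0$.

(ii) The preceding argument applies \eqref{aubin} only to $a$, $w$ and $a'$. By \eqref{near} and the choice of $a'$, these points tend to $\bar x$, $\bar y$ and $\bar x$ as $x,x'\to\bar x$ and $y\to\bar y$. So the argument is valid near $(\bar x,\bar y)$.
\end{proof}

The extension $E_\kappa F$ is adapted to one value of the constant. To treat all points of the graph at once, we let $\kappa$ depend on the center of the ball and on a scale $t$, and we use each ball only where $d_{\cC}$ is comparable to $t$.

\begin{theorem}\label{thm-8loc}
The multifunction $F$ has a closed-graph extension $\bar G:X\tto Y$ such that
$$\lip\bar G(\bar x,\bar y)\le8\,\lip_{\cC}F(\bar x,\bar y)\quad\text{for all }(\bar x,\bar y)\in\gph F .$$
\end{theorem}

\begin{proof}
For $(a,w)\in\gph F$ and $t>0$, let $\lambda(a,w,t)$ be the least Aubin constant of $F$ on $\B(a,\sqrt t)\times\B(w,\sqrt t)$, or $\infty$ if there is none. Put
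\begin{align*}
\kappa(a,w,t)&:=\min\big\{\lambda(a,w,t),\,t^{-1/2}\big\},\\
\sigma_{a,t}(x)&:=\min\big\{3d_{\cC}(x)-d(x,a),\ 2t-4|d_{\cC}(x)-t|\big\}.
\end{align*}
Each function $\sigma_{a,t}$ is $4$-Lipschitz. Let $G=F$ on $\cC$. For $x\notin\cC$, let $G(x)$ be the union of the balls
\begin{equation}\label{balls}
\B\big(w,\,2\kappa(a,w,t)\,\sigma_{a,t}(x)\big)\quad\text{with }(a,w)\in\gph F,\ t>0,\ \sigma_{a,t}(x)\ge0 .
\end{equation}
If $y$ belongs to the ball \eqref{balls}, then
\begin{equation}\label{near2}
d(x,a)\le3d_{\cC}(x),\qquad t\le2d_{\cC}(x),\qquad d(y,w)\le4\sqrt t .
\end{equation}
Hence $\bar G$ is an extension of $F$.

Fix $(\bar x,\bar y)\in\gph F$ and a number $\mu>\lip_{\cC}F(\bar x,\bar y)$. By Remark~\ref{rem-basic}(ii), it suffices to show that
\begin{equation}\label{goal}
d(y,G(x'))\le8\mu\delta,\quad\text{where }\delta:=d(x,x')>0,
\end{equation}
for all $x,x'$ near $\bar x$ and all $y\in G(x)$ near $\bar y$. If $x\notin\cC$, choose a ball \eqref{balls} containing $y$. If $x\in\cC$, put $(a,w):=(x,y)$. Let $t':=d_{\cC}(x')$ and $\eps\in(0,1)$, and choose $a'\in\cC$ and $w'\in F(a')$ with
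$$d(x',a')\le(1+\eps)t',\qquad d(w,w')\le d(w,F(a'))+\eps\delta .$$
By \eqref{near2}, on sufficiently small neighborhoods, which do not depend on $\eps$, we have:
\begin{itemize}
\item $d(w,F(a'))\le\mu\,d(a,a')$, so that $w'$ exists and is near $\bar y$;
\item $\kappa(a,w,t)\le\mu$ if $x\notin\cC$;
\item $\kappa':=\kappa(a',w',t')=\lambda(a',w',t')\le\mu$ if $t'>0$;
\item $17(\mu+1)t'\le\sqrt{t'}$.
\end{itemize}
If $t'>0$, then $\sigma_{a',t'}(x')\ge(2-\eps)t'$, and so
\begin{equation}\label{newball}
G(x')\supset\B\big(w',2\kappa'(2-\eps)t'\big).
\end{equation}
In particular $w'\in G(x')$. This also holds if $t'=0$, since then $a'=x'$.

\emph{Case 1: $x\in\cC$ or $\delta\ge3t'$.} Using $d(x,a)\ge d_{\cC}(x)$, we obtain
\begin{align*}
d(y,w')&\le2\mu\big(3d_{\cC}(x)-d(x,a)\big)+\mu\big(d(x,a)+\delta+(1+\eps)t'\big)+\eps\delta\\
&\le\mu\big(5d_{\cC}(x)+\delta+t'\big)+\eps(\mu t'+\delta).
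\end{align*}
If $x\in\cC$, then $5d_{\cC}(x)+\delta+t'\le2\delta$. If $\delta\ge3t'$, the same quantity is at most $6\delta+6t'\le8\delta$. Letting $\eps\to0$ gives \eqref{goal}.

\emph{Case 2: $x\notin\cC$ and $\delta<3t'$.} Put $s:=\sigma_{a,t}(x)\ge0$ and $s':=\sigma_{a,t}(x')$, so that $s-s'\le4\delta$. If $s'\ge0$, the triple $(a,w,t)$ also contributes a ball to $G(x')$, and \eqref{goal} follows from \eqref{length}.

Suppose that $s'<0$. Since $d_{\cC}(x)\le4t'$, we have $d(a,a')\le12t'+3t'+2t'=17t'$ and $d(w,w')\le(17\mu+3)t'$. Thus $(a,w)\in\B(a',\sqrt{t'})\times\B(w',\sqrt{t'})$. As $d(x',a)\le3t'-s'$, the definition of $\lambda(a',w',t')$ yields
$$d(w,F(a'))\le\kappa'd(a,a')\le\kappa'\big((4+\eps)t'-s'\big).$$
By \eqref{length} and \eqref{newball},
$$d(y,G(x'))\le2\mu s-\kappa's'+\eps(3\kappa't'+\delta)\le2\mu(s-s')+\eps(3\mu t'+\delta).$$
Letting $\eps\to0$ gives \eqref{goal} again.
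\end{proof}

\begin{remark}\label{rem-def}
(i) Both constructions are given by first-order formulas. Hence, for finite-dimensional spaces with semialgebraic norms, the extensions are semialgebraic whenever $\cC$ and $\gph F$ are. If the norms are polyhedral and $\cC$ and $\gph F$ are finite unions of polyhedra, then $d_{\cC}$ is piecewise affine, and $\gph E_\kappa F$ is again a finite union of polyhedra.

(ii) Replacing the metric of $X$ by $d^{\alpha}$, where $0<\alpha<1$, gives the same theorems for the H\"older versions of the Lipschitz and Aubin properties.
\end{remark}

\section{Extensions of convex-valued multifunctions}\label{sec-2e}

In this section $Y$ is a Banach space, and $F:\cC\tto Y$ has closed graph and convex values. We replace the balls of Section~\ref{sec-8} by averages of points of $F(a)$, where $a$ ranges over several distances from $x$.

\begin{definition}
A \emph{profile} at $x\in X$ is a measurable map $(a,w):(0,1]\to\gph F$ with countably many values such that $w$ is bounded and
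\begin{equation}\label{profile}
d(x,a(u))\le(2\ee^u-1)\,d_{\cC}(x)\quad\text{for all }u\in(0,1].
\end{equation}
Its \emph{mean} is $\int_0^1w(u)\,du$.
\end{definition}

For $x\in\cC$, the set of means of profiles at $x$ is $F(x)$, because $F(x)$ is closed and convex. The next lemma moves a profile from $x$ to $x'$. It shifts the variable $u$ and replaces only the part that is pushed beyond $u=1$.

\begin{lemma}\label{lem-shift}
Let $(a,w)$ be a profile at $x$ with mean $y$. Let $x'\ne x$, $\delta:=d(x,x')$, $t':=d_{\cC}(x')$ and $\mu>0$. Assume that, for all $u\in(0,1]$ and $b\in\cC\cap\B(x',5t')$, the set $F(b)$ contains a point within distance $\mu\,d(a(u),b)$ of $w(u)$.

{\rm (i)} For every $b\in\cC\cap\B(x',5t')$,
\begin{equation}\label{jensen}
d(y,F(b))\le\mu\big(d(x',b)-t'+2(\ee-1)(t'+\delta)\big).
\end{equation}

{\rm (ii)} Let $t'>0$ and $\eps\in(0,1)$, and put $h:=\ln(1+\delta/t')$ and $\bar h:=\min\{h,1\}$. Then there is a profile $(\tilde a,\tilde w)$ at $x'$ such that
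\begin{alignat}{2}
\tilde w(u+\bar h)&=w(u)&&\quad\text{if }0<u\le1-\bar h,\label{kept}\\
\|\tilde w(u+\bar h-1)-w(u)\|&\le\mu(2\ee^{u+h}+\eps)t'&&\quad\text{if }1-\bar h<u\le1.\label{moved}
\end{alignat}
Its mean $\tilde y$ satisfies $\|\tilde y-y\|\le(2\ee+\eps)\mu\delta$.
\end{lemma}

\begin{proof}
From \eqref{profile} and $d_{\cC}(x)\le t'+\delta$ we get
\begin{equation}\label{shift}
d(x',a(u))\le\delta+(2\ee^u-1)(t'+\delta)=2\ee^u(t'+\delta)-t'.
\end{equation}
The function $d(\cdot,F(b))$ is convex and continuous, so $d(y,F(b))\le\mu\int_0^1d(a(u),b)\,du$. Together with \eqref{shift}, this proves (i).

In the situation of (ii), the right-hand side of \eqref{shift} equals $(2\ee^{u+h}-1)t'$. If $0<u\le1-\bar h$, then $\bar h=h$, and we put $(\tilde a,\tilde w)(u+h):=(a,w)(u)$. By \eqref{shift}, this is compatible with \eqref{profile} at $x'$.

It remains to define the profile on $(0,\bar h]$. For $k\ge1$, choose $b_k\in\cC$ with $d(x',b_k)\le(1+\eps2^{-k})t'$. Put $\tilde a(v):=b_k$ for $v\in(0,\bar h]\cap(2^{-k},2^{1-k}]$. This is allowed because $2\ee^v-1\ge1+v$. Writing $v=u+\bar h-1$, choose $\tilde w(v)\in F(\tilde a(v))$ within distance $\mu\,d(a(u),\tilde a(v))$ of $w(u)$. We let this choice depend only on $a(u)$, $w(u)$ and $k$, so that the result is a profile. Now \eqref{moved} follows from \eqref{shift}. Finally, since $\bar h\le h\le\delta/t'$,
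$$\|\tilde y-y\|\le\mu t'\int_{1-\bar h}^1(2\ee^{u+h}+\eps)\,du
\le\mu t'\big(2\ee(\ee^h-1)+\eps h\big)\le(2\ee+\eps)\mu\delta .\qedhere$$
\end{proof}

\begin{theorem}\label{thm-2e}
Suppose that $F$ is $\kappa$-Lipschitz. For $x\in X$, let $G(x)$ be the closed convex hull of the means of all profiles at $x$. Then $G$ is a $2\ee\kappa$-Lipschitz extension of $F$ with closed convex values.
\end{theorem}

\begin{proof}
We have already seen that $G=F$ on $\cC$. By Remark~\ref{rem-basic}(i), Lemma~\ref{lem-shift} applies with every $\mu>\kappa$. Let $y$ be the mean of a profile at $x$, and let $x'\ne x$. If $x'\in\cC$, use \eqref{jensen} with $b=x'$. Otherwise use Lemma~\ref{lem-shift}(ii). Letting $\eps\to0$ and $\mu\to\kappa$, we obtain in both cases
$$d(y,G(x'))\le2\ee\kappa\,d(x,x').$$
Taking $x\in\cC$ shows that every $G(x')$ is nonempty. Since $d(\cdot,G(x'))$ is convex and continuous, the inequality holds for all $y\in G(x)$.
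\end{proof}

For the Aubin property we may average only points that are close to each other. We therefore bound the spread of a profile. The bound tends to zero near $\cC$, but so slowly that maintaining it does not affect the constant.

\begin{theorem}\label{thm-2eloc}
Every $F:\cC\tto Y$ with closed graph and convex values has a closed-graph extension $\bar G:X\tto Y$ such that
$$\lip\bar G(\bar x,\bar y)\le2\ee\,\lip_{\cC}F(\bar x,\bar y)\quad\text{for all }(\bar x,\bar y)\in\gph F .$$
\end{theorem}

\begin{proof}
Put $G=F$ on $\cC$, and $G(x):=Y$ if $d_{\cC}(x)\ge1$. If $0<d_{\cC}(x)<1$, put $\ell(x):=-\ln d_{\cC}(x)$, and let $G(x)$ consist of the means $y$ of those profiles $(a,w)$ at $x$ for which
\begin{equation}\label{spread}
\|w(u)-y\|\le\frac1{\ell(x)+u}\quad\text{for all }u\in(0,1].
\end{equation}
With $x\in\cC$ and $y\in F(x)$ we associate the constant profile $(x,y)$. If $(x,y)\in\gph G$ tends to a point of $\cC\times Y$, then the associated profile tends uniformly to the same point. Hence $\bar G$ is an extension of $F$.

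Fix $(\bar x,\bar y)\in\gph F$ and a number $\mu>\lip_{\cC}F(\bar x,\bar y)$. Let $x\ne x'$ be near $\bar x$, and let $y\in G(x)$ be near $\bar y$, with associated profile $(a,w)$. By Remark~\ref{rem-basic}(i), the assumption of Lemma~\ref{lem-shift} holds, and we use the notation of that lemma. If $t'=0$, then \eqref{jensen} gives $d(y,G(x'))\le2\ee\mu\delta$. So let $t'>0$, and write $\ell':=\ell(x')$. On a small enough neighborhood,
\begin{equation}\label{small}
\ell'\ge4\quad\text{and}\quad40\mu t'\le(\ell'+2)^{-2}.
\end{equation}

\emph{Case 1: $\delta\ge(\ee-1)t'$.} Here $2(\ee-1)(t'+\delta)\le2\ee\delta$. For $j\ge1$, choose $b_j\in\cC$ with $d(x',b_j)\le(1+2^{-j})t'$, and fix $k\ge1$. By \eqref{jensen}, there is $p\in F(b_k)$ with
$$\|y-p\|\le2\ee\mu\delta+2^{-k}(\mu+1)t'.$$
As $p$ is near $\bar y$, for each $j>k$ there is $p_j\in F(b_j)$ with $\|p_j-p\|\le4\mu t'$. Consider the profile at $x'$ which equals $(b_k,p)$ on $(2^{-k},1]$ and $(b_j,p_j)$ on $(2^{-j},2^{1-j}]$ for $j>k$. Its mean is within $2^{2-k}\mu t'$ of $p$. The points $p$ and $p_j$ are within $8\mu t'$ of this mean, which therefore belongs to $G(x')$ by \eqref{small}. Letting $k\to\infty$ gives $d(y,G(x'))\le2\ee\mu\delta$.

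\emph{Case 2: $\delta<(\ee-1)t'$.} Now $\bar h=h<1$ and $ht'\le\delta\le2ht'$. Let $\eps\in(0,1)$, and take $(\tilde a,\tilde w)$ from Lemma~\ref{lem-shift}(ii). By \eqref{jensen} and \eqref{profile},
$$d\big(y,F(\tilde a(v))\big)\le2(\ee^2-1)\mu t'<13\mu t'.$$
Choose $p(v)\in F(\tilde a(v))$, depending only on $\tilde a(v)$, with $\|p(v)-y\|\le13\mu t'$. Put
$$\theta:=\frac{3h}{\ell'-1}\le h,\qquad w':=(1-\theta)\tilde w+\theta p .$$
By convexity, $(\tilde a,w')$ is a profile at $x'$. Its mean $y'$ satisfies $\|y'-y\|\le(2\ee+\eps)\mu\delta+13\theta\mu t'$. Consequently,
\begin{equation}\label{cost}
\|y'-y\|\le\Big(2\ee+\eps+\frac{39}{\ell'-1}\Big)\mu\delta\qquad\text{and}\qquad\|y'-y\|\le27\mu ht'.
\end{equation}

We check that $y'\in G(x')$. Given $v\in(0,1]$, let $u\in(0,1]$ be such that $v=u+h$ or $v=u+h-1$, and put $L:=\ell'+u-h\in[\ell'-1,\ell'+1]$. Since $d_{\cC}(x)\le\ee^ht'$, inequality \eqref{spread} gives $\|w(u)-y\|\le1/L$; this is trivial if $x\in\cC$. As $\theta\ge3h/L$,
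$$\frac{1-\theta}{L}\le\frac1L-\frac{3h}{L^2}\le\frac1{L+2h}-\frac h{L^2}.$$
Using \eqref{cost} and then \eqref{small}, we get
\begin{align*}
\|w'(v)-y'\|&\le\frac{1-\theta}L+\|\tilde w(v)-w(u)\|+\theta\|p(v)-y\|+\|y-y'\|\\
&\le\frac1{L+2h}-\frac h{L^2}+40\mu ht'+\|\tilde w(v)-w(u)\|\\
&\le\frac1{\ell'+u+h}+\|\tilde w(v)-w(u)\|.
\end{align*}
If $v=u+h$, the last line equals $1/(\ell'+v)$ by \eqref{kept}. If $v=u+h-1$, then $\|\tilde w(v)-w(u)\|\le16\mu t'$ by \eqref{moved}, so by \eqref{small} the last line is at most
$$\frac1{\ell'+v+1}+\frac1{(\ell'+2)^2}\le\frac1{\ell'+v}.$$
Hence $y'\in G(x')$.

Since $\eps$ is arbitrary and $\ell'\to\infty$ as $x'\to\bar x$, the two cases and \eqref{cost} show that $\lip G(\bar x,\bar y)\le2\ee\mu$. Remark~\ref{rem-basic}(ii) completes the proof.
\end{proof}

\begin{remark}
Unlike the extension in Theorem~\ref{thm-2e}, the extension in Theorem~\ref{thm-2eloc} is not claimed to have convex values outside $\cC$.
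\end{remark}

\section{Optimality of the extension constants}

Both lower bounds use the same domain. Given integers $m,N\ge2$ and $\theta\in(0,1)$, put $r_j:=\theta^j$ for $0\le j<N$, and $r_N:=0$. Let $Z$ be the rooted metric tree of depth $N$ in which each vertex of depth $j<N$ has $m$ children, joined to it by edges of length $r_j-r_{j+1}$. Let $\cC$ be its set of leaves. A vertex of depth $j$ is at distance $r_j$ from every leaf below it. Two leaves whose last common ancestor has depth $k$ are at distance $2r_k$.

Let $F:\cC\tto Y$, $(c_0,w_0)\in\gph F$ and $K>0$. Call an extension $G:Z\tto Y$ of $F$ \emph{$K$-admissible} if, for all $z,z'\in Z$ and $y\in G(z)\cap\B(w_0,2K)$, there is $y'\in G(z')$ with $d(y,y')\le K\,d(z,z')$.

Given such a $G$, we can descend the tree as follows. Let $z_0$ be the root, and choose $y_0\in G(z_0)$ with $d(w_0,y_0)\le K$. Once $y_j\in G(z_j)$ is known, we are free to select any child $z_{j+1}$ of $z_j$. We then choose $y_{j+1}\in G(z_{j+1})$ with
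\begin{equation}\label{speed}
d(y_j,y_{j+1})\le K(r_j-r_{j+1}).
\end{equation}
All these points stay in $\B(w_0,2K)$. Let $S_j$ be the set of leaves below $z_j$. Then
\begin{equation}\label{reach}
d(y_j,F(c))\le Kr_j\quad\text{for all }c\in S_j .
\end{equation}

\begin{proposition}\label{prop-8}
Let $0<K<8$. There are a tree $Z$ as above, a finite metric tree $T$, a $1$-Lipschitz multifunction $F:\cC\tto T$ with finite values, and a point $(c_0,w_0)\in\gph F$ with the following property: $F$ has no $K$-admissible extension $G:Z\tto Y$ for any metric space $Y\supset T$.
\end{proposition}

\begin{proof}
Take $m=3$ and $\theta\in(K/8,1)$. Put $\beta:=2\theta/K>1/4$ and $\eta:=2\sqrt\beta-1>0$. Choose an integer $J>1/\eta$, then $N$ with $\theta^{N-1}\le4^{-J}$, and then an integer $M$ with $2\theta^{N-1}M>3K$.

Fix $c_0\in\cC$. Let $T_0$ be the tree whose vertices are the sequences $(c_0,c_1,\dots,c_i)$ in $\cC$ with $0\le i\le M$ and with consecutive terms distinct. The \emph{label} of such a vertex is $c_i$. For $i\ge1$, it is joined to $(c_0,\dots,c_{i-1})$ by an edge of length $d(c_{i-1},c_i)$. Let $w_0:=(c_0)$. To each vertex with $i=M$, glue a copy of $Z$ at its leaf $c_M$, and label each leaf of the copy by the corresponding element of $\cC$. Call the resulting tree $T$, and let $F(c)$ be the set of its vertices with label $c$.

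Every vertex with label $c$ is at distance $d(c,c')$ from some vertex with label $c'$. So $F$ is $1$-Lipschitz. By the choice of $M$, the ball of radius $3K$ about $w_0$ does not meet the glued copies.

Suppose that $G$ is $K$-admissible. Descend the tree $Z$, and put $v_j:=\pi(y_j)$ with $\pi$ from Theorem~\ref{thm-tree}. The points $v_j$ also lie in $\B(w_0,2K)$ and satisfy \eqref{speed} and \eqref{reach}. At step $j$, take an edge of $T_0$ containing $v_j$. Since $m=3$, we can select $z_{j+1}$ so that neither endpoint of this edge has its label in $S_{j+1}$. For $0\le j<N$, put
$$D_j:=d\big(v_j,F(S_{j+1})\big),\qquad s_j:=r_j-D_j/K,\qquad\xi_j:=s_j/r_j .$$
By \eqref{reach}, $0\le\xi_j\le1$.

Fix $j<N$ with $r_j\le1/4$. Consider the geodesic from $v_j$ to a nearest point of $F(S_{j+1})$. It stays in $T_0$. By the selection of $z_{j+1}$, it ends with a full edge. The initial vertex of that edge is closer to $v_j$, so its label is not in $S_{j+1}$. Let $k\le j$ be the largest index such that this label is in $S_k$. The edge then has length $2r_k$, and so
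\begin{equation}\label{edge}
D_j\ge d\big(v_j,F(S_k)\big)+2r_k .
\end{equation}
Since $D_j\le Kr_j<2=2r_0$, we have $k\ge1$. Put $p:=k-1$. By \eqref{speed},
$$d\big(v_j,F(S_k)\big)\ge\big(D_p-K(r_p-r_j)\big)^+ .$$
Substituting this in \eqref{edge} and using $2r_k/K=\beta r_p$, we obtain
$$0\le s_j\le\rho-\beta r_p,\quad\text{where }\rho:=\min\{r_j,s_p\}.$$
It follows that $\rho>0$, that $r_p\le r_j/\beta\le4r_j$, and that
$$\xi_j\le\frac{s_j}{\rho}\le1-\frac{\beta r_p}{\rho}\le1-\frac\beta{\xi_p}\le\xi_p-\eta .$$
The last step is the inequality $\xi_p+\beta/\xi_p\ge2\sqrt\beta$.

Thus every $j<N$ with $r_j\le1/4$ has an index $p<j$ with $r_p\le4r_j$ and $\xi_p\ge\xi_j+\eta$. Starting from $j=N-1$, we can apply this $J$ times. We reach an index $p$ with $\xi_p\ge J\eta>1$, which is a contradiction.
\end{proof}

\begin{proposition}\label{prop-2e}
Let $0<K<2\ee$. There are a tree $Z$ as above, a finite-dimensional normed space $Y$, a single-valued $1$-Lipschitz map $F:\cC\to Y$, and a point $(c_0,w_0)\in\gph F$ such that $F$ has no $K$-admissible extension $G:Z\tto Y$.
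\end{proposition}

\begin{proof}
Choose $\theta$ close to $1$ and $m$ large, so that
$$\gamma:=(1-\theta)\Big(1-\frac{K+1}m-\frac K{2\ee\theta}\Big)>0,$$
and choose $N$ with $(N-1)\gamma\ge1$. Let $Y$ be the space of signed measures on $\cC$ of total mass zero, with the Kantorovich--Rubinstein norm
$$\|\nu\|:=\max\big\{\langle\varphi,\nu\rangle\mid\varphi:\cC\to\R\text{ is $1$-Lipschitz}\big\}.$$
Write $\mathbf 1_c$ for the unit mass at $c$. Fix $c_0\in\cC$, and put $F(c):=\mathbf 1_c-\mathbf 1_{c_0}$ and $w_0:=0$. Then $F$ is $1$-Lipschitz.

Suppose that $G$ is $K$-admissible, and descend the tree. The signed measures $\nu_j:=y_j+\mathbf 1_{c_0}$ have total mass one, and \eqref{reach} reads
\begin{equation}\label{reach2}
\|\nu_j-\mathbf 1_c\|\le Kr_j\quad\text{for all }c\in S_j .
\end{equation}
The children of $z_j$ divide $S_j$ into $m$ sets $S$. The function equal to $r_j\,{\rm sign}\,\nu_j(S)$ on each of these sets, and to zero outside $S_j$, is $1$-Lipschitz. Testing \eqref{reach2} with it gives $\sum_S|\nu_j(S)|\le K+1$. So we can select $z_{j+1}$ with
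\begin{equation}\label{light}
|\nu_j(S_{j+1})|\le(K+1)/m .
\end{equation}

For $j<N$ and $c\in\cC$, put $\varphi_j(c):=\ln(r_k/r_j)$, where $k$ is the largest index $k\le j$ with $c\in S_k$. If $c$ and $c'$ have indices $k<k'$, then $d(c,c')=2r_k$, and
$$0\le\varphi_j(c)-\varphi_j(c')\le\ln\frac{r_k}{r_j}\le\frac{r_k}{\ee\,r_j}.$$
Hence $\varphi_j$ is $(2\ee r_j)^{-1}$-Lipschitz. It vanishes on $S_j$. So the numbers $P_j:=\langle\varphi_j,\nu_j\rangle$ satisfy $P_0=0$ and, by \eqref{reach2}, $P_j\le K/(2\ee)<1$.

For $j\le N-2$, the function $\varphi_{j+1}-\varphi_j$ equals zero on $S_{j+1}$ and $\ln(1/\theta)$ elsewhere. By \eqref{speed}, \eqref{light} and the inequality $\ln(1/\theta)\ge1-\theta$,
\begin{align*}
P_{j+1}-P_j&=\big(1-\nu_j(S_{j+1})\big)\ln\frac1\theta+\langle\varphi_{j+1},\nu_{j+1}-\nu_j\rangle\\
&\ge\Big(1-\frac{K+1}m\Big)(1-\theta)-\frac{K(1-\theta)}{2\ee\theta}=\gamma .
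\end{align*}
Thus $P_{N-1}\ge(N-1)\gamma\ge1$, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm-sharp}
Let $0<K<8$. Each of the following assertions holds for suitable finite-dimensional normed spaces $X$ and $Y$.

{\rm (i)} There is a $1$-Lipschitz multifunction $F:\cC\tto Y$ with finite graph which has no $K$-Lipschitz extension to $X$.

{\rm (ii)} There is a $1$-Lipschitz multifunction $F:\cC\tto Y$, whose graph is a finite union of rays from the origin, such that $\lip G(0,0)\ge K$ for every extension $G:X\tto Y$ of $F$.

If $K<2\ee$, then $F$ can be taken single-valued in both assertions. Consequently, the constants in Theorems~\ref{thm-8}, \ref{thm-8loc}, \ref{thm-2e} and~\ref{thm-2eloc} cannot be improved by any method of extension.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop-8} with some $K'\in(K,8)$, and embed $T$ in a finite-dimensional $\ell_1$-space $Y$. If $K<2\ee$, apply instead Proposition~\ref{prop-2e} with some $K'\in(K,2\ee)$. Embed $Z$ in a finite-dimensional $\ell_1$-space $X$. By Remark~\ref{rem-basic}(i), a $K$-Lipschitz extension of $F$ would be $K'$-admissible on $Z$. This proves (i).

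For (ii), take $R>\max\{\|c\|+\|w\|\mid(c,w)\in\gph F\}$, and give $X\times\R$ the norm $\|x\|+R|\tau|$. Put
$$\hat{\cC}:=\{(\tau c,\tau)\mid c\in\cC,\ \tau\ge0\},\qquad\hat F(\tau c,\tau):=\tau F(c).$$
Given $w\in F(c)$ and $c'\in\cC$, choose $w'\in F(c')$ with $\|w-w'\|\le\|c-c'\|$. For $\tau,\tau'\ge0$,
$$\|\tau w-\tau'w'\|\le\tau\|c-c'\|+|\tau-\tau'|\,\|w'\|\le\|\tau c-\tau'c'\|+R|\tau-\tau'| .$$
So $\hat F$ is $1$-Lipschitz. Suppose that an extension $\hat G$ of $\hat F$ has exact bound less than $K'$ at the origin. Since $Z$ and $\B(w_0,2K')$ are bounded, $z\mapsto\tau^{-1}\hat G(\tau z,\tau)$ is then a $K'$-admissible extension of $F$ for small $\tau>0$. This is impossible, so $\hat F$ has the property in (ii).
\end{proof}

The norms in Theorem~\ref{thm-sharp} are not Euclidean, and we have not determined the optimal constants when both spaces are Euclidean. The next example shows that those constants are at least $\sqrt2$, even for solution sets of linear inequalities.

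\begin{example}
Let $X=Y=\R^n$ be Euclidean, let $\cC=\{u_1,\dots,u_n\}$ be the standard basis, and put $F(u_i):=\sqrt2\,u_i+\R^n_+$. Then $F$ is $1$-Lipschitz. Suppose that $G$ is a $K$-Lipschitz extension with $K<\sqrt2$. There is $y\in\cl G(0)$ with $\|y-\sqrt2\,u_1\|\le K$. Since $d(y,F(u_i))\le K$ for all $i$, every coordinate of $y$ is at least $\sqrt2-K$. Hence $(n-1)(\sqrt2-K)^2\le K^2$, which fails for large $n$.
\end{example}

\section{Applications of the extension theorems}

\subsection{A coderivative criterion with respect to an arbitrary closed set}
The criteria in \cite{MLYY,QTY,TQY} use a coderivative adapted to a convex set $\cC$. Formula \eqref{formula} allows us to use the ordinary coderivative for every closed set.

\begin{theorem}\label{thm-crit}
Let $X$ and $Y$ be finite-dimensional normed spaces, let $F:\cC\tto Y$ have closed graph, and let $(\bar x,\bar y)\in\gph F$. The following assertions are equivalent:

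{\rm (i)} $F$ has the Aubin property with respect to $\cC$ around $(\bar x,\bar y)$.

{\rm (ii)} $D^*(E_\kappa F)(\bar x,\bar y)(0)=\{0\}$ for all sufficiently large $\kappa$.

{\rm (iii)} $D^*G(\bar x,\bar y)(0)=\{0\}$ for some closed-graph extension $G$ of $F$.

Moreover,
$$\lip_{\cC}F(\bar x,\bar y)\le\inf_{\kappa>0}\|D^*(E_\kappa F)(\bar x,\bar y)\|\le8\,\lip_{\cC}F(\bar x,\bar y).$$
\end{theorem}

\begin{proof}
Theorems~\ref{thm-8}(ii) and~\ref{thm-M} give the implication (i)$\Rightarrow$(ii) and the upper estimate. The implication (ii)$\Rightarrow$(iii) is clear. Every extension $G$ satisfies $\lip_{\cC}F(\bar x,\bar y)\le\lip G(\bar x,\bar y)$. So Theorem~\ref{thm-M} also gives (iii)$\Rightarrow$(i) and the lower estimate.
\end{proof}

\begin{remark}
Let $\Theta\subset\R^n$ be a convex polyhedron with normal cone mapping $N(\cdot,\Theta)$, and let $A$ be an $n\times n$ matrix. The solution mapping
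$$S(q):=\{x\mid0\in q+Ax+N(x,\Theta)\}$$
has a graph and a domain which are finite unions of polyhedra. Theorem~\ref{thm-crit} applies to $S$ with respect to its domain, whether or not that domain is convex. By Remark~\ref{rem-def}, for polyhedral norms the graph of $E_\kappa S$ is again a finite union of polyhedra.
\end{remark}

\subsection{Hyperspaces as absolute Lipschitz retracts}
For a metric space $H$, let $\ext(H)$ be the infimum of the numbers $K$ such that every $\kappa$-Lipschitz map from a closed subset of any metric space into $H$ has a $K\kappa$-Lipschitz extension. The space $H$ is an \emph{absolute Lipschitz retract} if $\ext(H)<\infty$. Let $\cH(Y)$ be the space of nonempty closed bounded subsets of $Y$ with the Hausdorff metric. Let $\cH_{\rm conn}(Y)$ and, for normed $Y$, $\cH_{\rm conv}(Y)$ be its subspaces of connected sets and of convex sets.

Wojdys\l awski \cite{Woj} proved that the hyperspaces of a locally connected continuum are absolute retracts. In the Lipschitz setting, local connectedness is replaced by quasiconvexity. Let $q(Y)$ be the infimum of the numbers $q$ such that any two points $y,y'\in Y$ are joined by a path of length at most $q\,d(y,y')$. The space $Y$ is \emph{quasiconvex} if $q(Y)<\infty$.

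\begin{theorem}\label{thm-hyp}
The following assertions hold.

{\rm (i)} $\ext(\cH(Y))\le8$ for every length space $Y$. Equality holds for $Y=\ell_1$, $c_0$ and $\ell_\infty$.

{\rm (ii)} The supremum of $\ext(\cH_{\rm conv}(Y))$ over all Banach spaces $Y$ is $2\ee$.

{\rm (iii)} Let $Y$ be a compact metric space with more than one point, and let $H$ be $\cH(Y)$ or $\cH_{\rm conn}(Y)$. Then
$$q(Y)\le\ext(H)\le8\,q(Y).$$
In particular, $H$ is an absolute Lipschitz retract if and only if $Y$ is quasiconvex.
\end{theorem}

\begin{proof}
If one value of a Lipschitz multifunction is bounded, then all its values are. So the upper bounds in (i) and (ii) follow from Theorems~\ref{thm-8} and~\ref{thm-2e}. Each of the three spaces in (i) contains every $\ell_1^n$ isometrically, and hence every finite metric tree. The lower bounds in (i) and (ii) therefore follow from Propositions~\ref{prop-8} and~\ref{prop-2e}.

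For the upper bound in (iii), let $q(Y)<\infty$. The path metric of $Y$ lies between $d$ and $q(Y)d$. It therefore suffices to prove $\ext(H)\le8$ when $Y$ is a compact length space. In view of Theorem~\ref{thm-8}, we need only check that $E_\kappa F$ has connected values if the $\kappa$-Lipschitz multifunction $F$ does.

Let $t:=d_{\cC}(x)>0$. For $a\in\cC\cap\B(x,3t)$, let $N_a$ be the union of the balls of radius $2\kappa(3t-d(x,a))$ centered in $F(a)$. It is connected, because $F(a)$ and the balls are. By Remark~\ref{rem-basic}(ii), $E_\kappa F(x)=\cl\bigcup_aN_a$. If $a,a'\in\cC\cap\B(x,3t/2)$, then $F(a')\subset N_a$. Hence the union $W$ of the sets $N_a$ with $d(x,a)\le3t/2$ is connected. Now let $a\in\cC\cap\B(x,3t)$ be arbitrary, and take $a'\in\cC$ with $d(x,a')\le(1+\eps)t$, where $0<\eps<1/2$. By \eqref{length}, every point of $F(a)$ is within $3\eps\kappa t$ of $N_{a'}$. Thus $F(a)\subset\cl W$. Every $N_a$ therefore meets $\cl W$, and $E_\kappa F(x)$ is connected.

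For the lower bound, let $K>\ext(H)$ and $y\ne y'$. The map $0\mapsto\{y\}$, $1\mapsto\{y'\}$ extends to a $Kd(y,y')$-Lipschitz map $\Gamma:[0,1]\to H$. For each $n$, choose successively points $y_{n,i}\in\Gamma(i2^{-n})$, $0\le i\le2^n$, with consecutive distances at most $2^{-n}Kd(y,y')$. By compactness and a diagonal argument, a subsequence of these chains converges at every dyadic time. The limit extends to a $Kd(y,y')$-Lipschitz path on $[0,1]$ from $y$ to $y'$. Hence $q(Y)\le K$.
\end{proof}

\end{document}
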